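# Entailment of Influence Diagrams: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Verma and Pearl's 1988 report states an axiomatization of d-separation, a criterion for entailment between influence diagrams over the same nodes, and a criterion for their equivalence. The first two are false as stated, and counterexamples are given. The equivalence criterion is proved in full. The entailment criterion is replaced by a correct one, again phrased through conditional adjacency. The same short argument proves Chickering's theorem that, over a fixed finite set of nodes, entailment is generated by arc additions and covered arc reversals. The proofs rely on one outside result, the moral graph form of d-separation.

## INTRODUCTION

An influence diagram, or simply a *diagram*, is a directed acyclic graph on a finite set $N$. Write $I_D(X,Z,Y)$ when $Z$ d-separates $X$ from $Y$ in $D$. For diagrams on the same nodes, $D$ *entails* $E$, written $D\Rightarrow E$, if every d-separation of $E$ holds in $D$. They are *equivalent* if each entails the other.

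The main theorem of [Verma and Pearl, 1988], called "the report" below, is taken here to be its entailment criterion, Theorem 2. **That statement is false, so it cannot be proved as written**; this was observed in [Kočka, Bouckaert and Studený, 2001]. The report's axiomatization, its Theorem 1, also fails, as shown below. What is proved here is a corrected entailment theorem for all pairs of diagrams on the same nodes, together with the report's equivalence corollary.

The established characterization of entailment by local transformations was conjectured in [Meek, 1997] and proved in [Chickering, 2002]. A related algorithm appears in [Peña, 2011a], and an extension to chain graphs in [Peña, 2011b]. The proofs I know show that the entire entailment survives each added arc, by a long case analysis of active paths.

The proof below keeps Chickering's plan of removing one childless node of $E$ at a time, and essentially his choice of the arc to reverse. The simplification lies in the verification. Only one statement per pair of nodes is maintained, namely the usual pairwise Markov property for an ordering. One observation preserves it: every new moral link can be bypassed through the node being removed. No active path is examined, and the theorem that pairwise or local Markov properties imply the global one is not used.

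Juxtaposition denotes union. Every node is its own ancestor and descendant. The set of ancestors of $T$ is $\mathrm{An}_D(T)$, and $T$ is *ancestral* if it equals this set. The *family* $\mathrm{fa}_D(v)$ consists of $v$ and its parents. The *moral graph* $M_D(T)$ is the undirected graph on $\mathrm{An}_D(T)$ in which two nodes are *linked* when both lie in the family of one node of $\mathrm{An}_D(T)$. It can only grow when nodes are added to $T$ or arcs to $D$. The outside result is the following standard fact about a single diagram.

**Moral graph criterion** [Lauritzen, Dawid, Larsen and Leimer, 1990]**:** For disjoint $X,Y,Z$, the statement $I_D(X,Z,Y)$ holds if and only if every path from $X$ to $Y$ in $M_D(XYZ)$ meets $Z$.

The report also allows overlapping sets. Such a statement holds exactly when $X\setminus Z$ and $Y\setminus Z$ are disjoint and d-separated by $Z$, so disjoint sets suffice for comparing diagrams.

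## D-SEPARATION AND ITS AXIOMS

Following the report, $a$ and $b$ are *adjacent*, $a\sim b$, if no set excluding both separates them. They are *conditionally adjacent* given a third node $c$, written $a\sim b\mid c$, if no such set containing $c$ separates them. A subscript names the diagram when needed.

**Lemma 1:** Let $a,b,c$ be distinct nodes of $D$. Then $a\sim b$ if and only if an arc joins $a$ and $b$. Further, $a\sim b\mid c$ if and only if $a$ and $b$ are linked in $M_D(abc)$, that is, they are adjacent or have a common child which is an ancestor of $c$.

**Proof:** Let $C$ be $\emptyset$ or $\{c\}$. If $a,b$ are linked in $M_D(abC)$, they are linked in $M_D(abZ)$ for every $Z\supseteq C$, so no such $Z$ separates them. If they are not linked, $\mathrm{An}_D(abC)\setminus ab$ separates them. Finally, a link comes from an arc or from a common child in $\mathrm{An}_D(abC)$, and a common child is not an ancestor of $a$ or $b$. □

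The report claims that the following three axioms characterize d-separation. Their variables may coincide.

- *Chordality:* $I(x,zw,y)\wedge I(z,xy,w)\Rightarrow I(x,z,y)\vee I(x,w,y)$.
- *Weak transitivity:* $I(X,Z,Y)\wedge I(X,Zw,Y)\Rightarrow I(X,Z,w)\vee I(w,Z,Y)$.
- *d-Transitivity:* $I(X,Z,Y)$ holds if and only if every pair $(x,y)$ in $X\times Y$ or $Y\times X$ with $x,y\notin Z$ satisfies $x\ne y$ and

$$\forall a,b\ \ \exists c\in Z:\quad I(x,Zy,a)\ \vee\ I(b,Zx,y)\ \vee\ a\sim b\ \vee\ \neg(a\sim b\mid c),\tag{A}$$

$$\forall a:\quad I(a,Zx,y)\ \vee\ x\not\sim a\ \vee\ \exists w\,[\,x\not\sim w\ \wedge\ x\sim w\mid a\,].\tag{B}$$

As printed, (A) fails whenever $Z$ is empty, so the axioms are unsound for two isolated nodes. Presumably $\forall c\in Z$ was intended. With that reading they are incomplete.

**Counterexample:** Take an undirected four-cycle and a hub joined to its four nodes. Let $I(X,Z,Y)$ mean that every path from $X$ to $Y$, including those of length zero, contains a node of $Z$. This is a semi-graphoid. Distinct nodes are adjacent exactly when they are neighbours. Non-adjacent nodes are separated by the other three, so they are not conditionally adjacent given any third node.

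Deleting two nodes leaves the graph connected. Hence $I(x,zw,y)$ forces $x$ or $y$ into $\{z,w\}$, and chordality follows. Weak transitivity follows by joining two paths at $w$.

For non-adjacent $a,b$, clause (A) holds by its first disjunct if $c=a$, its second if $c=b$, and its last otherwise. Clause (B) reduces to saying that $Zx$ separates each neighbour of $x$ from $y$. For distinct $x,y\notin Z$ this is equivalent to $I(x,Z,y)$, so d-transitivity holds.

By Lemma 1, a diagram representing this model would be an orientation of the graph. The last node of the four-cycle in a topological order would then be a common child of two non-adjacent nodes, making them conditionally adjacent. So no such diagram exists. □

The idea behind d-transitivity is nevertheless right: the two adjacency relations determine d-separation. The next theorem gives an explicit formula. Using moral graphs to compare diagrams goes back to [Frydenberg, 1990]; see also [Andersson, Madigan and Perlman, 1997].

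**Theorem 1:** Let $X,Y,Z$ be disjoint sets of nodes of $D$, and let $T=XYZ$. Then $I_D(X,Z,Y)$ fails if and only if there are distinct nodes $x_0,\dots,x_k$ outside $Z$, with $x_0\in X$ and $x_k\in Y$, such that:

1. consecutive nodes are adjacent, or conditionally adjacent given a third node lying in $T$;
2. $x_{i-1}\sim x_{i+1}\mid x_i$ holds for no $0<i<k$.

**Proof:** If $I_D(X,Z,Y)$ fails, take a shortest path from $X$ to $Y$ in $M_D(T)$ avoiding $Z$. It satisfies 1 by Lemma 1. If 2 failed at $i$, then $x_{i-1}$ and $x_{i+1}$ would be linked in $M_D(x_{i-1}x_ix_{i+1})\subseteq M_D(T)$, giving a shorter path.

Conversely, take such a sequence. Suppose some of its nodes lie outside $\mathrm{An}_D(T)$, and let $x_i$ be the last of these in a topological order. Then $0<i<k$, and no child of $x_i$ lies in $\mathrm{An}_D(T)$ or in the sequence. By 1 and Lemma 1, both $x_{i-1}$ and $x_{i+1}$ must be parents of $x_i$, contradicting 2. So the sequence lies in $\mathrm{An}_D(T)$, and by 1 it is a path in $M_D(T)$ avoiding $Z$. □

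Theorem 1 describes d-separation in a given diagram; it does not restore the completeness of the axioms. For a characterization that uses an ordering of the variables, see [Sadeghi, 2017].

## ENTAILMENT AND EQUIVALENCE

The report claims that $D\Rightarrow E$ exactly when, for all $a,b,c$:

- $a\sim_D b$ implies $a\sim_E b$;
- $a\sim_D b\mid c$ implies $a\sim_E b\mid c$;
- $a\sim_E b\mid c$, $a\sim_D c$ and $b\sim_D c$ together imply $a\sim_D b\mid c$ or $a\sim_E b$.

**Counterexample** (after [Kočka, Bouckaert and Studený, 2001])**:** Let $D$ be $p\to q\to r\to u$. Let $E$ have the arc $q\to r$ and arcs from each of $p,u$ to each of $q,r$. A condition can fail only for a pair that is non-adjacent in $E$, and $p,u$ is the only such pair. In $D$ these nodes are non-adjacent and have no common neighbour, so all three conditions hold. Yet $I(p,\emptyset,u)$ holds in $E$ and fails in $D$. □

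The remedy is to use the conditioning nodes together. For $a,b$ non-adjacent in $E$, put

$$S_{ab}=\{c\in N\setminus ab:\ \neg(a\sim_E b\mid c)\}.$$

The report's second condition asks that each member of $S_{ab}$ belong to some set separating $a$ from $b$ in $D$. The correct condition is that $S_{ab}$ itself be such a set.

Two lemmas on transformations come first. An arc $s\to v$ is *covered* if $\mathrm{fa}(v)=\mathrm{fa}(s)\cup\{v\}$. A *move* either adds an arc without creating a cycle or reverses a covered arc. The reversal case of the next lemma is in [Chickering, 1995].

**Lemma 2:** A move takes a diagram $D$ to a diagram $D'$ with $D\Rightarrow D'$.

**Proof:** Adding an arc only enlarges moral graphs, so consider reversing a covered arc $s\to v$. No cycle arises, since another directed path from $s$ to $v$ in $D$ would pass through a parent of $s$.

Let $T=XYZ$ and $A=\mathrm{An}_D(T)$. It suffices to convert a path from $X$ to $Y$ in $M_{D'}(T)$ avoiding $Z$ into one in $M_D(T)$. If $s\notin A$, then $v\notin A$ and the two graphs coincide.

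If $s\in A$, then $Av$ is ancestral in both diagrams. In both, the families of $s$ and $v$ together contribute exactly the links within $\mathrm{fa}_D(v)$. Hence $M_{D'}(T)\subseteq M_{D'}(Av)=M_D(Av)$. If $v\in A$, the last graph is $M_D(T)$. Otherwise it is $M_D(T)$ with one extra node $v\notin T$, whose neighbours $\mathrm{fa}_D(s)$ are already pairwise linked, so the path can skip $v$. □

Now suppose that the arc $s\to v$ is the only directed path from $s$ to $v$, and let $F=\mathrm{fa}_D(s)\cup\mathrm{fa}_D(v)$. To *turn* the arc, add all missing arcs from $F\setminus sv$ to $s$ and to $v$, then reverse $s\to v$, which has become covered. This is the arc reversal of [Howard and Matheson, 1981].

The added arcs enter the set of descendants of $s$ from outside, and no arc leaves that set, so they create no cycle. Thus turning is a sequence of moves. It changes only the families of $s$ and $v$, which stay inside $F$, and it leaves $s$ with one child fewer.

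Call distinct nodes $a,b\in P$ *$P$-connected* in $D$ if $M_D(P)$ has a path between them with no interior node in $P$. By the moral graph criterion, this says that $I_D(a,P\setminus ab,b)$ fails.

**Lemma 3:** Number the nodes $1,\dots,n$ in any way, and let $P_k=\{1,\dots,k\}$. If the node $s=n$ has a child in $D$, then some arc $s\to v$ can be turned so that, for every $k$, no new node becomes $P_k$-connected to $k$.

**Proof:** Let $j$ be the lowest-numbered descendant of $s$; then $j\ne s$. Among the children of $s$ that are ancestors of $j$, let $v$ be the first in a topological order of $D$. Another directed path from $s$ to $v$ would begin with an earlier such child, so $s\to v$ can be turned. Call the result $D'$.

If $k<j$, neither $s$ nor $v$ lies in $\mathrm{An}_D(P_k)$, and so $M_{D'}(P_k)=M_D(P_k)$.

If $k\ge j$, then $\mathrm{An}_D(P_k)$ contains $v$, hence all of $F$, and so remains ancestral in $D'$. Therefore any link of $M_{D'}(P_k)$ missing from $M_D(P_k)$ has both ends in $F$. But in $M_D(P_k)$ the node $s$ is already linked to every other node of $F$. Thus no new link ends at $s$, and each new link can be bypassed by two old links through $s$.

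The first fact settles $k=n$, where $P_k$-connected just means linked. The second settles $k<n$, where $s\notin P_k$. □

**Theorem 2:** For diagrams $D$ and $E$ on the same finite set $N$, the following are equivalent:

1. $D\Rightarrow E$.
2. $I_D(a,S_{ab},b)$ holds for every pair $a,b$ that is non-adjacent in $E$.
3. Some sequence of moves transforms $D$ into $E$.

**Proof:** Lemma 2 shows that 3 implies 1.

(1 implies 2) Let $Q=S_{ab}\cup\{a,b\}$. By Lemma 1, $Q$ is what remains of $N$ after removing the common children of $a,b$ in $E$ and all their descendants. So $Q$ is ancestral in $E$, and $a,b$ are not linked in $M_E(Q)$. Hence $S_{ab}$ separates them in $E$, and therefore in $D$.

(2 implies 3) Number the nodes in a topological order of $E$. The first claim is that, for every $P$ ancestral in $E$, nodes that are $P$-connected in $D$ are linked in $M_E(P)$.

Suppose this fails for $a,b\in P$, with $P$ as large as possible. Then $a,b$ are non-adjacent in $E$ and have no common child of $E$ in $P$, so $P\subseteq Q=S_{ab}\cup\{a,b\}$. By 2, $P\ne Q$. Let $t$ be the lowest-numbered node of $Q\setminus P$. In $E$, the set $Pt$ is ancestral, $t$ has no child in it, and $t$ is not a child of both $a$ and $b$. Say it is not a child of $a$. Then $a$ is linked to neither $b$ nor $t$ in $M_E(Pt)$. But the connecting path from $a$ to $b$ in $M_D(P)\subseteq M_D(Pt)$, stopped at $t$ if it meets $t$, shows that $a$ is $Pt$-connected to $b$ or to $t$. This contradicts the choice of $P$.

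The neighbours of $k$ in $M_E(P_k)$ are its parents in $E$, so the claim gives

$$\text{for every }k,\text{ each node }P_k\text{-connected to }k\text{ in }D\text{ is a parent of }k\text{ in }E.\tag{$*$}$$

It remains to derive 3 from $(*)$, by induction on $n$. The case $n\le1$ is trivial. Apply Lemma 3 until $n$ has no children in $D$; this preserves $(*)$. By $(*)$, every parent of $n$ in $D$ is then a parent of $n$ in $E$. Add the remaining arcs of $E$ into $n$.

Now $n$ is childless and has the same parents in both diagrams. Delete it from both. The graphs $M_D(P_k)$ with $k<n$ are unaffected, so $(*)$ still holds. By induction, moves transform the rest of $D$ into the rest of $E$. They remain moves when $n$ is restored, since a childless node lies on no cycle and in no other node's family. □

The equivalence of 1 and 3 is Chickering's theorem. For that result alone, condition 2 and the first claim can be skipped. Indeed, if $i<k$ is not a parent of $k$ in $E$, then $I_E(i,P_k\setminus ik,k)$ holds, so 1 gives $(*)$ at once.

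A *v-structure* is a configuration $a\to c\leftarrow b$ with $a,b$ non-adjacent. The first two conditions below form the report's corollary. The third is the familiar version from [Verma and Pearl, 1990; Frydenberg, 1990].

**Corollary:** For diagrams $D$ and $E$ on the same finite set, the following are equivalent:

1. $D$ and $E$ are equivalent.
2. They have the same adjacencies and the same conditional adjacencies.
3. They have the same adjacencies and the same v-structures.

**Proof:** The two adjacency relations are defined from d-separation, and by Theorem 1 they determine it. So 1 and 2 are equivalent.

By Lemma 1 and acyclicity, a common neighbour $c$ of non-adjacent $a,b$ is their common child exactly when $a\sim b\mid c$. So 2 implies 3.

Assume 3, and let $a,b$ be non-adjacent with $a\sim_D b\mid c$. Take a shortest directed path $d_0\to\dots\to d_k=c$ in $D$ from a common child of $a,b$. Then $a\to d_0\leftarrow b$ also holds in $E$. If $k\ge1$, minimality and acyclicity make $d_1$ non-adjacent to one of $a,b$; call that node $d_{-1}$. They also make $d_{i-1},d_{i+1}$ non-adjacent for $0<i<k$. No triple $d_{i-1},d_i,d_{i+1}$ is a v-structure, so in $E$ the arc $d_{-1}\to d_0$ forces $d_0\to d_1$, then $d_1\to d_2$, and so on. Thus $a\sim_E b\mid c$, and 2 follows by symmetry. □

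## APPLICATIONS

The proof of Theorem 2 also gives the quantitative form of Chickering's theorem. Suppose $D\Rightarrow E$, that $r$ arcs of $D$ point the opposite way in $E$, and that $E$ has $m$ more arcs than $D$. The construction makes $m$ additions. Each reversal brings an arc into agreement with the numbering, so no arc is reversed twice, and only those $r$ arcs and the $m$ added ones can be reversed. Hence at most $r+2m$ moves are used. By Lemma 2, every intermediate diagram entails $E$.

The construction also reorders a diagram with as few arcs as possible, a problem solved in [Peña, 2011a]. Given $D$ and any numbering, let $E$ have the arc $i\to k$ exactly when $i<k$ and $i$ is $P_k$-connected to $k$ in $D$. Then $(*)$ holds, so $D\Rightarrow E$. Every diagram that is entailed by $D$ and agrees with the numbering satisfies $(*)$, and so contains $E$.

The turnings alone, without the extra additions, produce such a diagram contained in $E$, and therefore produce $E$ itself. Thus Howard and Matheson's reversals, performed one at a time in the order given by Lemma 3, add no arc that the target ordering does not require.
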